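\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\swap}{SwapReg}
\DeclareMathOperator{\rswap}{RealSwap}
\DeclareMathOperator{\lead}{lead}

\title{One Random Scale Suffices for Swap Regret\\ in Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Kontogiannis,
Pollatos, Mertikopoulos and Panageas that swap regret
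$\cO(T\log(d\log T)/\log T)$ is efficiently achievable in $d$-dimensional
combinatorial bandits against an oblivious adversary. Their algorithm runs
learners at many time scales in parallel, and most of the analysis concerns the
feedback these learners must share. We draw one scale at random and run an
ordinary bandit learner there, repeating each of its actions. The reduction
from swap to external regret then consists of two inequalities and a
telescoping sum. The resulting theorem has a smaller constant, covers every
action set, and needs only a linear optimization oracle. It also bounds the
realized swap regret, in expectation and, after restarts, with high probability.
\end{abstract}

\section{Introduction}

\paragraph{Background on adversarial combinatorial bandits.}
A combinatorial bandit \cite{CL12} is specified by a family of subsets of a
ground set of size $d$, each with at most $m$ elements. On each of $T$ days:
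\begin{enumerate}
\item the learner picks a member of the family;
\item the learner collects the total reward of its elements, and sees only this total.
\end{enumerate}
The number $N$ of actions can be exponential in $m$, so one asks for regret and
running time that are polynomial in $d$. For external regret, which compares
the learner with one fixed action, such algorithms go back to \cite{AK08,MB04}.

\paragraph{From external to swap regret.}
Swap regret \cite{BM07} lets the benchmark choose a separate replacement for
each action played. Under full information, Dagan, Daskalakis, Fishelson and
Golowich \cite{DDFG24} and Peng and Rubinstein \cite{PR24} showed how to control
it without paying a polynomial in $N$. They play the uniform mixture of several
external-regret learners that update at geometrically spaced time scales.
Kontogiannis, Pollatos, Mertikopoulos and Panageas \cite{KPMP26} brought this
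scheme to combinatorial bandits. Their main result
\cite[Theorem~4.1]{KPMP26} is the swap regret bound $45\,T\log(d\log T)/\log T$,
for an algorithm that is efficient on the standard action sets. We know of no
other proof of such a bound in this setting.

The mixture is what makes their proof long. Each learner must be trained on
actions drawn from the mixture, which is not its own policy, so no existing
bandit guarantee applies to it. A new variance analysis is needed, involving
the squared pseudo-inverse of a co-occurrence matrix and a bound on its
smallest eigenvalue. This raises a question.
\begin{quote}
\emph{Can the theorem be deduced directly from an ordinary external-regret
guarantee, with no feedback shared between learners?}
\end{quote}

\paragraph{Our contributions.}
We show that it can. Table~\ref{tab:compare} compares the two arguments.

\medskip\noindent
\textbf{Theorem} (Abridged; see Theorem~\ref{thm:main})\textbf{.}
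\emph{Every combinatorial bandit admits an algorithm with swap regret at most
$30\,T\log(d\log T)/\log T$ that, after preprocessing, solves at most one linear
optimization problem per day.}
\medskip

The model is that of \cite{KPMP26}. The algorithm that attains the bound is
different, and we claim no guarantee for their algorithm \textsc{Swap-ComBCP}.
Our proof invokes no earlier regret bound, since the classical external-regret
guarantee that it needs is also proved below. As a by-product,
Corollary~\ref{cor:anytime} bounds the realized swap regret with high
probability. This answers, within their model, the question that closes
\cite{KPMP26}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textsc{Swap-ComBCP} \cite{KPMP26} & This paper\\
\midrule
Learners active on a day & one per scale & one\\
Feedback to a learner & estimates built from the mixture & reward of its own action\\
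External-regret analysis & off-policy variance, eigenvalues & standard perturbed leader\\
Operations in an update & KL projection, decomposition & one linear optimization\\
Quantity bounded & $\max_\phi\E[\,\cdot\,]$ & $\E[\max_\phi\,\cdot\,]$\\
Constant & $45$ & $30$\\
\bottomrule
\end{tabular}
\caption{Two routes to swap regret $\cO(T\log(d\log T)/\log T)$. Both explore
with a barycentric spanner.}
\label{tab:compare}
\end{table}

\paragraph{Technical Overview.}
The proof rests on two observations. First, an oblivious adversary cannot react
to the choice of scale. The average over scales can therefore be taken inside
the expectation, by drawing one scale at the start and discarding the others.
Second, we hold an \emph{action} fixed over a block of days, where
\cite{KPMP26} hold a distribution fixed. The average reward seen on the block
is then exact bandit feedback for the block's average reward vector, so any
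bandit learner can be used unchanged.

The ingredients have precedents. The telescoping sum over scales is that of
\cite{DDFG24,PR24}. Earlier still, Qiao and Valiant \cite{QV21}, building on
Drucker \cite{Dru13}, ran exponential weights on block averages at a random
scale and used the same sum, for the full-information problem of selective
learning. Repeating a bandit learner's action and returning the average reward
is the mini-batching of Arora, Dekel and Tewari \cite{ADT12}. Our base learner
is a version of those in \cite{AK08,MB04}, analyzed by the method of Kalai and
Vempala \cite{KV05}. What we add is the observation that a random scale and
mini-batching together reduce bandit swap regret to bandit external regret.

\section{Preliminaries}

\paragraph{Combinatorial Bandits.}
Let $\cA\subseteq\{0,1\}^d$ be a nonempty action set; the sparsity $m$ will play
no role. Call $R\in\R^d$ \emph{admissible} if $R\cdot M\in[0,1]$ for all
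$M\in\cA$. As in \cite{KPMP26}, the adversary is oblivious: it fixes admissible
vectors $R_1,\dots,R_T$ before play, independently of the learner's randomness.
On day $t$ the learner plays $M_t\in\cA$ and observes $R_t\cdot M_t$. An
\emph{oracle} for $\cA$ takes $w\in\R^d$ and returns an action maximizing
$w\cdot M$, with ties broken by a fixed rule. Logarithms are natural, and
$[n]=\{1,\dots,n\}$.

\paragraph{Notions of Regret.}
With $\phi$ ranging over all maps $\cA\to\cA$, the external regret, swap regret
and realized swap regret are
\begin{align*}
\reg_T&=\max_{M\in\cA}\ \E\sum_{t=1}^T R_t\cdot(M-M_t),\\
\swap_T&=\max_{\phi}\ \E\sum_{t=1}^T R_t\cdot(\phi(M_t)-M_t),\\
\rswap_T&=\max_{\phi}\ \sum_{t=1}^T R_t\cdot(\phi(M_t)-M_t).
\end{align*}
We have $0\le\rswap_T\le T$ and $\swap_T\le\E[\rswap_T]$. An
\emph{$(H,\varepsilon)$-learner} is a bandit algorithm with
$\reg_H\le\varepsilon H$ on every fixed sequence of $H$ admissible vectors.

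\section{\textsc{OneScale}: No Swap Regret from a Single Learner}

We first turn any $(H,\varepsilon)$-learner into an algorithm with small swap
regret (Lemma~\ref{lem:reduction}). We then construct an efficient
$(H,\varepsilon)$-learner (Theorem~\ref{thm:external}).

\subsection{The algorithmic framework}

Fix an integer $H\ge2$. For $j\ge0$, a \emph{$j$-block} is a set of days
$\{(l-1)H^j+1,\dots,lH^j\}$ with $l\ge1$. For $k\ge1$, each $k$-block is thus a
union of $H$ consecutive $(k-1)$-blocks.

\begin{algorithm}[H]
\caption{\textsc{OneScale}}\label{alg:onescale}
\begin{algorithmic}[1]
\REQUIRE an $(H,\varepsilon)$-learner and an integer $K\ge1$ with $H^K\le T$
\STATE Draw $k$ uniformly from $[K]$, once.
\FOR{each $k$-block, until day $T$ ends}
\STATE Start a fresh copy of the learner.
\FOR{each of the $H$ $(k-1)$-blocks $I$ inside it}
\STATE Ask the copy for an action, and play that action on every day of $I$.
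\STATE Return to the copy the average reward observed on $I$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Swap-to-External Reduction]\label{lem:reduction}
Algorithm~\ref{alg:onescale} satisfies $\E[\rswap_T]\le T/K+2\varepsilon T$.
\end{lemma}

\begin{proof}
Let $T'\le2T$ be the least multiple of $H^K$ that is at least $T$. Continue the
run until day $T'$ with $R_t=0$ for $t>T$, which does not change the regret.
For $0\le j\le K$ put
\[
V_j=\sum_{j\text{-blocks }I\subseteq[T']}\ \max_{M\in\cA}\ \sum_{t\in I}R_t\cdot M .
\]
These numbers lie in $[0,T]$ and depend only on the rewards.

Condition on $k$. For every $\phi$, the action $\phi(M_t)$ is constant on each
$(k-1)$-block. Hence, on every run,
\begin{equation}\label{eq:upper}
\max_\phi\sum_{t}R_t\cdot\phi(M_t)\le V_{k-1}.
\end{equation}
Now fix a $k$-block, and let $Y_1,\dots,Y_H$ be the averages of $R_t$ over its
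$(k-1)$-blocks. These vectors are fixed and admissible, and when the copy
chooses $M$ at its step $h$ it receives exactly $Y_h\cdot M$. Its expected total
feedback is therefore at least $\max_M\sum_hY_h\cdot M-\varepsilon H$.
Multiplying by $H^{k-1}$ and summing over the $k$-blocks gives
\begin{equation}\label{eq:lower}
\E\Big[\sum_tR_t\cdot M_t\ \Big|\ k\Big]\ge V_k-\varepsilon T'.
\end{equation}
Subtract \eqref{eq:lower} from \eqref{eq:upper} and average over $k$:
\[
\E[\rswap_T]\le\frac1K\sum_{k=1}^K(V_{k-1}-V_k)+\varepsilon T'
=\frac{V_0-V_K}{K}+\varepsilon T'\le\frac TK+2\varepsilon T.\qedhere
\]
\end{proof}

\subsection{Instantiating the learner}

The horizon $H$ affects the final bound only through $\log H$, so a crude
learner is enough. Ours explores a barycentric spanner \cite{AK08} and otherwise
follows the perturbed leader \cite{KV05}. The next lemma is classical;
Appendix~\ref{app:spanner} gives its short proof.

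\begin{lemma}[Barycentric Spanner]\label{lem:spanner}
With polynomially many (in $d$) oracle calls and arithmetic operations, one can
find actions $b_1,\dots,b_n\in\cA$, where $n\le d$, and a linear map
$x:\R^d\to\R^n$ such that every $M\in\cA$ satisfies
\[
M=\sum_{i=1}^n x(M)_i\,b_i\qquad\text{and}\qquad x(M)\in[-2,2]^n .
\]
\end{lemma}

For $v\in\R^n$, let $\lead(v)$ be the action that the oracle returns for the
linear objective $M\mapsto v\cdot x(M)$. Let $e_1,\dots,e_n$ be the standard
basis of $\R^n$.

\begin{algorithm}[H]
\caption{\textsc{Spanner-FPL}}\label{alg:fpl}
\begin{algorithmic}[1]
\REQUIRE an integer $L\ge d$
\STATE Draw $S_0$ uniformly from the cube $[0,L]^n$.
\FOR{$h=1,\dots,L^3$}
\STATE Draw $i_h$ uniformly from $[L]$.
\STATE \emph{Exploration:} if $i_h\le n$, play $b_{i_h}$, observe its reward $r$,
and set $c_h=r\,e_{i_h}$.
\STATE \emph{Exploitation:} if $i_h>n$, play $\lead(S_{h-1})$ and set $c_h=0$.
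\STATE \emph{Update:} $S_h=S_{h-1}+c_h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[No-External-Regret]\label{thm:external}
Algorithm~\ref{alg:fpl} is an $(L^3,\,9d/L)$-learner.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:external}}

Let $H=L^3$, and fix admissible vectors $Y_1,\dots,Y_H$ and an action $M^*$. Put
\[
g_h=(Y_h\cdot b_1,\dots,Y_h\cdot b_n)\in[0,1]^n,\qquad
x^*=x(M^*),\qquad x_h=x(\lead(S_h)).
\]
Then $Y_h\cdot M=g_h\cdot x(M)$ for every action $M$. The vector $c_h$ is a
function of $i_h$ alone, so $S_0,c_1,\dots,c_H$ are independent, and
$\E[c_h]=g_h/L$.

By the optimality of $x_{h-1}$ for $S_{h-1}$, we have
$S_h\cdot x_h\le S_{h-1}\cdot x_{h-1}+c_h\cdot x_h$. Summing over $h$ and using
$S_H\cdot x^*\le S_H\cdot x_H$, we get
\begin{equation}\label{eq:leader}
\sum_{h=1}^Hc_h\cdot(x^*-x_h)\le S_0\cdot(x_0-x^*)\le4nL .
\end{equation}

Next, condition on $c_1,\dots,c_h$. Then $S_{h-1}$ and $S_h$ are uniform on two
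cubes of side $L$ that differ by a shift of at most $1$ along one axis, so their
laws are within total variation distance $1/L$. The function
$v\mapsto c_h\cdot x(\lead(v))$ takes values in $[-2,2]$, so its means under the
two laws differ by at most $4/L$. The function vanishes unless $c_h\ne0$, an
event of probability at most $n/L$. Hence
\begin{equation}\label{eq:stable}
\E\sum_{h=1}^Hc_h\cdot(x_h-x_{h-1})\le H\cdot\frac nL\cdot\frac4L=4nL .
\end{equation}

Add \eqref{eq:stable} to the expectation of \eqref{eq:leader}. Since $c_h$ is
independent of $x_{h-1}$, we may replace it by its mean $g_h/L$, which gives
\[
\E\sum_{h=1}^HY_h\cdot\big(M^*-\lead(S_{h-1})\big)
=\E\sum_{h=1}^Hg_h\cdot(x^*-x_{h-1})\le8nL^2 .
\]
The learner plays $\lead(S_{h-1})$ except when it explores. It explores $nL^2$
times in expectation and loses at most $1$ each time. Therefore
$\reg_H\le9nL^2\le(9d/L)H$.\qed

\section{Main Result}

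\subsection{Swap Regret Bounds}

\begin{theorem}[No-Swap-Regret]\label{thm:main}
Let $T\ge3$, $L=\lceil d\log T\rceil$, $H=L^3$ and $K=\lfloor\log_HT\rfloor$.
Run \textsc{OneScale} with \textsc{Spanner-FPL} as its learner, or play any fixed
action if $K=0$. Then
\[
\swap_T\le\E[\rswap_T]\le\frac{30\,T\log(d\log T)}{\log T}.
\]
\end{theorem}

\begin{proof}
Write $\lambda=\log(d\log T)$. Since $\rswap_T\le T$, we may assume
$\log T>30\lambda$. As $30\log\log3>e$, this forces $\log T>e$, and so
$\lambda>1$. It follows that $\log H\le3(\lambda+\log2)\le6\lambda$. Thus
$\log_HT\ge1$, and $K\ge\frac12\log_HT\ge\log T/(12\lambda)$. By
Lemma~\ref{lem:reduction} and Theorem~\ref{thm:external},
\[
\E[\rswap_T]\le\frac TK+\frac{18dT}{L}
\le\frac{(12\lambda+18)\,T}{\log T}\le\frac{30\lambda T}{\log T}.\qedhere
\]
\end{proof}

The condition $T\ge3$ loses nothing. The bound is undefined at $T=1$, and at
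$T=2$ it is negative for $d=1$ and exceeds $T$ for $d\ge2$.

A single draw of the scale may be unlucky. Independent restarts average out
this risk, and they also remove the need to know $T$. The following corollary,
proved in Appendix~\ref{app:anytime}, thus includes the anytime bound of
\cite[Lemma~4.2]{KPMP26}.

\begin{corollary}[Anytime and High-Probability Guarantees]\label{cor:anytime}
Divide the days into epochs of lengths $1,2,3,\dots$. In epoch $j\ge3$, run an
independent copy of the algorithm of Theorem~\ref{thm:main} with horizon $j$; in
the first two epochs, play a fixed action. There is an absolute constant $C$ such
that, for every $T\ge3$, we have $\E[\rswap_T]\le CT\log(d\log T)/\log T$.
Moreover, for every $T\ge3$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\rswap_T\le\frac{CT\log(d\log T)}{\log T}+T^{3/4}\sqrt{\log(1/\delta)}.
\]
\end{corollary}

\subsection{Per-Iteration Complexity}

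The spanner and the $n\times d$ matrix of $x$ are computed once. After that, a
day costs at most one oracle call and $\cO(d^2)$ arithmetic operations and
uniform random draws. The same oracle is already used in \cite{KPMP26} to
compute the spanner.

A polynomial-time oracle, for weights of either sign, is available in every
application listed there. One uses sorting for $m$-sets, the greedy algorithm
for spanning trees and $k$-forests, maximum-weight assignment for permutations
and truncated permutations, and dynamic programming for paths in a directed
acyclic graph. Actions need not have equal size, so paths of different lengths
need no padding.

\section{Conclusion}

Against an oblivious adversary, a bandit learner with small external regret
acquires small swap regret once it is slowed down by a random factor and
restarted periodically. For combinatorial bandits, this yields the theorem of
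\cite{KPMP26} from a classical learner. The argument does use obliviousness: if
the rewards could depend on the scale, the differences $V_{k-1}-V_k$ would refer
to different reward sequences and would not telescope. We make no claim about
adaptive adversaries.

\appendix

\section{Further Related Work}

\paragraph{Sampled actions and bandit feedback.}
Dagan et al.\ \cite{DDFG24} also treat unstructured bandits, with a separate
algorithm and analysis; in that setting the horizon must be at least of order
$N$. The lower bound of Blum and Mansour \cite{BM07} on the swap regret of
sampled actions is polynomial in $N$. It uses an adaptive adversary and
unstructured rewards, so it does not conflict with Theorem~\ref{thm:main}.

\paragraph{Calibration.}
Multi-scale averaging also underlies high-dimensional calibration \cite{FGMS25},
where Fishelson and Mohri \cite{FM26} recently replaced the tree of scales by
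harmonic weights. These forecasters observe the whole outcome vector. For
forecasts in $[0,1]^N$, the latter reaches accuracy $\varepsilon$ after
$N^{\cO(1/\varepsilon)}$ days, which does not give the rate studied here.

\section{Proof of Lemma~\ref{lem:spanner}}\label{app:spanner}

We use the exchange argument of \cite{AK08}, written with Gram determinants so
that $\cA$ need not span $\R^d$. We may assume $\cA\ne\{0\}$.

Start with an empty list. As long as some action lies outside the span of the
list, append one. Such an action, if it exists, is found by calling the oracle
on $\pm w$ for each $w$ in a basis of the orthogonal complement of the list.
This produces a basis $b_1,\dots,b_n\in\cA$ of the span of $\cA$. If $B$ is the
matrix with these columns, the coordinates of an action in this basis are given
by the linear map $x(M)=(B^\top B)^{-1}B^\top M$.

As long as $|x(M)_i|>2$ for some action $M$ and index $i$, replace $b_i$ by $M$
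and recompute $x$. Finding such a pair, or certifying that there is none, takes
$2n$ oracle calls. A replacement multiplies $B$ on the right by a matrix of
determinant $x(M)_i$, so it multiplies $\det(B^\top B)$ by more than $4$. This
determinant is a positive integer, and by Hadamard's inequality it is at most
$\prod_i\|b_i\|_2^2\le d^d$. The process therefore stops after at most $d\log d$
replacements, and the final basis is as required.\qed

\section{Proof of Corollary~\ref{cor:anytime}}\label{app:anytime}

By enlarging $C$ we may assume $T\ge81$. Let $J$ be the number of epochs
completed by day $T$. Then $J\le\sqrt{2T}$, and at most $J$ further days have
been played. Let $W_j\in[0,j]$ be the realized swap regret of epoch $j$ on its
own. Allowing a different $\phi$ in each epoch can only increase the regret, so
\[
\rswap_T\le J+\sum_{j=1}^JW_j .
\]
The epochs with $j<T^{1/4}$ contain at most $\sqrt T$ days in all. For the
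others, $3\le T^{1/4}\le j\le T$, and Theorem~\ref{thm:main} gives
$\E[W_j]\le120\,j\log(d\log T)/\log T$. Hence
\[
J+\sum_{j=1}^J\E[W_j]\le3\sqrt T+\frac{120\,T\log(d\log T)}{\log T}
\le\frac{CT\log(d\log T)}{\log T},
\]
which proves the first claim.

The rewards are fixed and the copies use independent randomness, so the $W_j$
are independent. For independent $W_j\in[0,j]$, Hoeffding's inequality
\cite{Hoe63} states that $\sum_jW_j$ exceeds its mean by $s>0$ or more with
probability at most $\exp(-2s^2/\sum_jj^2)$. Here
$\sum_{j\le J}j^2\le JT\le2T^{3/2}$, so taking $s=T^{3/4}\sqrt{\log(1/\delta)}$
proves the second claim.\qed

\section{Issue with the Eigenvalue Bound for \textsc{Swap-ComBCP}}

This appendix is not used above. It explains why we work in spanner coordinates.
The analysis in \cite{KPMP26} works in the original coordinates and relies on
its Lemma~3.5. That lemma asserts that $\Sigma=\E[MM^\top]$ has smallest
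eigenvalue at least $1/(4d^3)$ when $M$ is uniform on a spanner. As stated, it
fails for some action sets, even with $m=3$.

Take the $d=2s+2$ elements $a_j,a'_j$ for $0\le j\le s$. The actions are the four
triples inside $\{a_0,a'_0,a_1,a'_1\}$, together with $\{a_j,a'_j,a_{j+1}\}$ and
$\{a_j,a'_j,a'_{j+1}\}$ for $1\le j<s$. The first four span their four
coordinates, and each later action brings in one new coordinate. So the $d$
actions form a basis of $\R^d$, the only spanner is $\cA$ itself, and $\Sigma$
is nonsingular. Let $v$ have entry $(-2)^j$ at both $a_j$ and $a'_j$. Then
$v\cdot M\in\{0,-3\}$ for every action, and therefore
\[
\lambda_{\min}(\Sigma)\le\frac{v^\top\Sigma v}{\|v\|_2^2}\le\frac9{4^s}=36\cdot2^{-d}.
\]
This example concerns that lemma only, and does not show that
\textsc{Swap-ComBCP} has large regret. Theorem~\ref{thm:main} uses no eigenvalue
bound and applies to these action sets as well.

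\end{document}
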